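# Mechanism Design for Correlated Valuations without Full Surplus Extraction: Tight Sample Bounds for Revenue Maximization

Claude

*Autonomous unpublished manuscript*

When a bidder's valuation is correlated with an external signal, a seller can increase her revenue by making payments depend on that signal. Albert, Conitzer, Lopomo, and Stone showed how to learn such a mechanism from samples, provided that the bidder's possible beliefs are $\gamma$-separated and that the full surplus can be extracted. With $n$ types, $m$ signals, and valuations at most $H$, they reach additive error $k$ from $\tilde O(m^3nH^3/(\gamma^3k^3))$ samples. We remove the full surplus extraction assumption and also lower the bound. For every $\gamma$-separated distribution, a polynomial time procedure comes within $k$ of the optimal Bayesian revenue from $\tilde O(nH^3/(\gamma^2k^3))$ samples, where $m$ enters only through logarithms. We prove a matching lower bound, which determines the sample complexity up to a constant factor for three signals and small $\gamma$ and $k$. The main step is to show that protecting a mechanism against belief errors of size $\rho$ costs revenue that is only linear in $\rho$.

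Key words: mechanism design; correlated valuations; sample complexity; robust optimization; scoring rules

## 1. Introduction

A seller in a thin market gets little help from competition, so her revenue depends on what she knows about her bidders. This knowledge is especially valuable when valuations are correlated with something she can observe. Bidders with different valuations then hold different beliefs, and lotteries over the observation can tell them apart (Crémer and McLean 1985, 1988). The lotteries must be tuned to the beliefs, however, and in practice the beliefs must be estimated.

Albert et al. (2022) study this problem for one bidder with $n$ types and valuations at most $H$, and an external signal with $m$ values. They show that no finite number of samples suffices for all distributions. Their main result (Theorem 8 in the manuscript version, whose numbering we follow) concerns distributions that are $\gamma$-separated and permit *full surplus extraction* (FSE). It states that

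$$50\,m^3 n\,\ln^2\!\Big(\frac{24nH}{k\gamma}\Big)\Big(\frac{48H}{k\gamma}\Big)^3 \tag{1}$$

samples give expected revenue within $k$ of the optimum. FSE is a substantial restriction, since it can fail on an open set of distributions when there are more types than signals. They leave that case open, pointing to the lack of a description of the optimal mechanism.

Our primary contribution (Theorem 2) removes the FSE assumption and improves (1). For every $\gamma$-separated distribution, a polynomial time procedure earns within $k$ of the optimal Bayesian revenue from

$$\tilde O\left(\frac{H^2}{\gamma^2k^2}\,\min\Big\{\frac{nH}{k},\ \frac1{f_{\min}}\Big\}\right) \tag{2}$$

samples, where $f_{\min}$ is the probability of the rarest type. Up to logarithms, this is smaller than (1) by a factor of at least $m^3/\gamma$. The procedure is a variant of the robust linear program of Albert et al. It uses a worst-case objective, and it lets rarely observed types choose among the contracts designed for the other types.

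We make two further contributions. First, we bound the revenue cost of robustness (Theorem 1). Requiring exact incentive compatibility and individual rationality for all beliefs within distance $\rho$ of the true ones costs $O(H\rho\sqrt{\log m}/\gamma)$. Under FSE every type receives the item, so a misreport caused by a small error does little harm. Without FSE, a misreport can change the allocation and lose a constant amount of revenue. We show that separation lets the seller prevent such misreports cheaply. The argument needs no description of the optimal mechanism.

Second, we show that (2) is optimal up to logarithms, already with three signals, when $\gamma$ and $k$ are small (Theorem 3). If running time is unrestricted, the upper and lower bounds for three signals agree up to a constant factor, at $nH^3/(\gamma^2k^3)$.

### 1.1. Related Work

After Albert et al. (2022), the closest work is Yang and Bei (2021), who give upper and lower sample bounds for learning the Crémer–McLean auction with several bidders. Lopomo et al. (2022) characterize when the full surplus can be extracted if each belief is only known to lie in a set. Fu et al. (2014) extract the full surplus on a finite family of distributions by letting payments depend on samples that the bidders have not seen. The extraction guarantees in these papers rely on linear or convex independence of beliefs, and we assume neither. As in Albert et al., our seller uses the samples first and then announces a mechanism.

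The usual remedy for misspecification in screening problems is to discount all prices slightly (Balcan et al. 2008, Madarász and Prat 2017, Hart and Nisan 2025). The resulting loss is of the order of the square root of the error, which is too large to give (2).

Our proof borrows two known ways of making incentives strict: mixing in a random posted price (Fiat et al. 2013), and adding a proper scoring rule (Miller et al. 2007, Gneiting and Raftery 2007). Lemma 1 combines the Farkas argument of Crémer and McLean (1988) with an error bound in the style of Hoffman (1952). The use of separation to bound payments, and of a separation oracle to solve the robust program, is due to Albert et al. The central new steps are Lemma 6 and the construction in Section 4.2.

### 1.2. Outline of Paper

Section 2 gives the model. Section 3 derives the consequences of separation that we need, and Section 4 bounds the cost of robustness. Section 5 presents the learning procedure and the main result. Section 6 proves the lower bound, and Section 7 discusses what remains open.

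## 2. Preliminaries

A seller (she) offers one item to a risk neutral bidder (he). His type lies in a set $\Theta$ of size $n$, and the external signal lies in a set $\Omega$ of size $m\ge2$. As in Albert et al., their joint distribution $\pi$ has positive entries. Type $t$ has probability $f_t$, belief $q_t=\pi(\cdot\mid t)$, and valuation $v_t\in[0,H]$. The seller knows the valuations but not $\pi$. Except in the statements of Theorems 2 and 3 and Corollary 1, we rescale so that $H=1$.

**Definition 1 (Contracts and Menus).** A *contract* $c=(p,x)\in[0,1]^\Omega\times\mathbb R^\Omega$ specifies an allocation probability and a payment for each signal. It gives type $t$ utility $U_t(c)=q_t\cdot(v_tp-x)$. A *menu* $\mathcal M$ is a set of contracts that includes the null contract $(0,0)$. Each type takes a utility maximizing contract, with ties resolved in the seller's favor, and $\mathrm{Rev}(\mathcal M)$ is the expected payment.

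**Definition 2 (Bayesian Mechanism).** A *mechanism* assigns a contract $c_t=(p_t,x_t)$ to each type. Its *rents* are $u_t=U_t(c_t)$, and its *slacks* are $s(t,\theta)=u_t-U_t(c_\theta)$. It is *Bayesian* if all rents and slacks are nonnegative, that is, if it is interim individually rational and Bayesian incentive compatible. The largest revenue $\sum_tf_t\,q_t\cdot x_t$ of a Bayesian mechanism is denoted by $\mathrm{OPT}$.

The maximum is attained because it is the value of a feasible linear program with objective at most $1$. This benchmark places no limit on the size of payments.

Let $P(\Omega)$ be the set of distributions on $\Omega$, let $\|\cdot\|$ be the Euclidean norm, and let $E=\{e\in\mathbb R^\Omega:\sum_\omega e(\omega)=0\}$. The *slope* of a vector $w\in\mathbb R^\Omega$ is the seminorm

$$\|w\|_\circ=\max\{e\cdot w: e\in E,\ \|e\|\le1\}.$$

It is unchanged by adding a constant to $w$. We write $\tau(t,\theta)$ for the total variation distance between $q_t$ and $q_\theta$, so that $|(q_t-q_\theta)\cdot p|\le\tau(t,\theta)$ for $p\in[0,1]^\Omega$. Throughout,

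$$\ell=\sqrt{1+\ln m}.$$

**Definition 3 ($\gamma$-Separated Distribution).** For $\gamma\in(0,1]$, the distribution $\pi$ is *$\gamma$-separated* if the belief of each type is at distance at least $\gamma$ from the convex hull of the beliefs of any $m-1$ or fewer other types.

Definition 21 of Albert et al. is printed with sets of size $\max\{n-1,m-1\}$, which we read as the set of all other types. That condition implies ours, and ours is obtained by replacing the maximum with a minimum. Our upper bounds therefore cover both versions.

Almost every distribution satisfies Definition 3 for some $\gamma>0$, and the definition does not imply FSE.

**Example 1.** With a binary signal, separation only requires the beliefs to be pairwise far apart. Let three types assign probabilities $1/4$, $1/2$, and $3/4$ to the high signal, and let their valuations be $1$, $1/2$, and $1$. A contract that always allocates the item and is acceptable to the middle type gives the other two an average utility of at least $1/2$. So FSE fails, and it also fails for all nearby distributions.

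## 3. Separated Beliefs and Bounded Lotteries

A *decomposition* of type $t$ is a probability vector $\alpha$ on $\Theta\setminus\{t\}$ with $\sum_r\alpha_rq_r=q_t$. A type need not have one. We use separation only through the next two lemmas.

**Lemma 1.** *Let $\pi$ be $\gamma$-separated. Fix a type $t$, a number $B\ge0$, and numbers $b_r\ge-B$ for $r\ne t$. The system*

$$(q_r-q_t)\cdot z\le b_r\qquad\forall\, r\ne t$$

*is solvable if and only if $\sum_r\alpha_rb_r\ge0$ for every decomposition $\alpha$ of $t$. In that case it has a solution with $\|z\|_\circ\le B/\gamma$ and with any prescribed value of $q_t\cdot z$.*

**Lemma 2.** *Let $\pi$ be $\gamma$-separated, and let $\alpha$ be a decomposition of $t$. For every $w\in\mathbb R^\Omega$,*

$$\gamma\|w\|_\circ\le\sum_r\alpha_r\,|(q_t-q_r)\cdot w|=2\sum_r\alpha_r\big((q_t-q_r)\cdot w\big)_+ .$$

Both lemmas are proved in the Appendix. From here through Section 5, $\pi$ is $\gamma$-separated.

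Given a mechanism, put $y_\theta=v_\theta p_\theta-x_\theta$. Then $u_\theta=q_\theta\cdot y_\theta$ and

$$s(r,\theta)=u_r-u_\theta-(v_r-v_\theta)\,q_r\cdot p_\theta-(q_r-q_\theta)\cdot y_\theta. \tag{3}$$

**Lemma 3.** *Suppose that a Bayesian mechanism satisfies $s(r,\theta)\ge\underline s(r,\theta)$ for given numbers $\underline s(r,\theta)\in[0,1]$. Its payments can be changed so that $\|y_\theta\|_\circ\le(u_\theta+2)/\gamma$ for every $\theta$. The change preserves the allocations, the rents, the revenue, and the inequalities $s\ge\underline s$, and it increases no $\|y_\theta\|_\circ$.*

*Proof.* Apply Lemma 1 at $\theta$ with

$$b_r=u_r-u_\theta-(v_r-v_\theta)q_r\cdot p_\theta-\underline s(r,\theta)\ge-(u_\theta+2).$$

By (3), $y_\theta$ solves the system. So there is a solution $z$ with $q_\theta\cdot z=u_\theta$ and slope at most $(u_\theta+2)/\gamma$. Replace $y_\theta$ by $z$ if $z$ has the smaller slope. □

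**Lemma 4.** *For $0<\epsilon\le1/4$, there is a Bayesian mechanism with revenue at least $\mathrm{OPT}-\epsilon$ in which $\|p_\theta\|_\circ\le1/\gamma$ and $\|x_\theta\|_\circ\le2/(\epsilon\gamma)$ for all $\theta$.*

*Proof.* If some type has a decomposition, Lemma 2 gives $\|p\|_\circ\le1/\gamma$ for every $p\in[0,1]^\Omega$. If no type has one, then (3) and Lemma 1 with $b_r=v_\theta-v_r$ give a Bayesian mechanism that always allocates the item and leaves no rents, and this mechanism is optimal. In both cases some optimal mechanism has $\|p_\theta\|_\circ\le1/\gamma$ for all $\theta$. By Lemma 3 with $\underline s=0$, we may also assume $\|x_\theta\|_\circ\le(u_\theta+3)/\gamma$.

Keep the contracts of the types with $u_\theta\le1/\epsilon$. These satisfy the claimed bounds. Assign to every other type his favorite among the kept contracts and the null contract. The result is Bayesian. A reassigned type's rent does not rise, so his expected payment falls by at most $1$. Since $\sum_\theta f_\theta u_\theta\le1$, the reassigned types have total probability at most $\epsilon$. □

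## 4. The Revenue Cost of Robustness

For $\rho>0$, let $B_t=\{q\in P(\Omega):\|q-q_t\|\le\rho\}$.

**Theorem 1.** *Let $\pi$ be $\gamma$-separated and $0<\rho\le\gamma/(1000\ell)$. There is a mechanism with the following properties.*

*(i) For all $t,\theta$ and all $q\in B_t$, $\ q\cdot(v_tp_t-x_t)\ge\max\{0,\ q\cdot(v_tp_\theta-x_\theta)\}$.*

*(ii) With $W_t=\min_{q\in B_t}v_t\,q\cdot p_t$ and $R_t=\max_{q\in B_t}q\cdot(v_tp_t-x_t)$,*

$$\sum_tf_t(W_t-R_t)\ge\mathrm{OPT}-800\,\ell\rho/\gamma .$$

*(iii) For all $\theta$ and all $v\in[0,1]$, $\ \|vp_\theta-x_\theta\|_\circ\le1/\rho$.*

Type $t$ pays at least $W_t-R_t$ under every belief in $B_t$, so (ii) is a worst-case revenue guarantee. We prove the theorem at the end of this section.

### 4.1. Making Incentives Strict

We first give up a little revenue in return for slack that is quadratic in the differences of valuations, beliefs, and expected allocations.

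**Lemma 5.** *For $0<\epsilon\le1/4$, there is a Bayesian mechanism with revenue at least $\mathrm{OPT}-3\epsilon$ such that, for all $t$ and $\theta$,*

$$s(t,\theta)\ge\frac\epsilon4(v_t-v_\theta)^2+\frac{\epsilon}{2\ell^2}\Big[\big(q_t\cdot(p_t-p_\theta)\big)^2+\tau(t,\theta)^2\Big], \tag{4}$$

$$\|p_\theta\|_\circ\le\frac1\gamma,\qquad\|y_\theta\|_\circ\le\frac{\min\{u_\theta+2,\ 3/\epsilon\}}{\gamma}. \tag{5}$$

*Proof.* Let $\eta=\epsilon/\ell^2$ and $G(a)=2a-a^2$. Let $\mathcal C$ be the convex hull of the null contract and the contracts $c_t^*=(p_t^*,x_t^*)$ of Lemma 4. For each $t$, choose $c_t=(p_t,x_t)$ to maximize $U_t(c)+\eta G(q_t\cdot p)$ over $c=(p,x)\in\mathcal C$, and put $a_t=q_t\cdot p_t$.

Since $c_t^*$ maximizes $U_t$ on $\mathcal C$, we have $U_t(c_t)\le U_t(c_t^*)$, and hence $G(a_t)\ge G(q_t\cdot p_t^*)$. The function $G$ is strictly increasing on $[0,1]$, so $a_t\ge q_t\cdot p_t^*$. Thus type $t$ pays at least as much under $c_t$ as under $c_t^*$.

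Along the segment from $c_t$ to $c_\theta$, the objective of type $t$ is a quadratic with nonpositive initial derivative and leading coefficient $-\eta(q_t\cdot(p_t-p_\theta))^2$. Therefore

$$U_t(c_t)+\eta G(a_t)\ge U_t(c_\theta)+\eta G(q_t\cdot p_\theta)+\eta\big(q_t\cdot(p_t-p_\theta)\big)^2. \tag{6}$$

The left side is nonnegative, by comparison with the null contract.

We now attach two rebates to each contract. The first is $g_\theta(\omega)=G(a_\theta)+G'(a_\theta)(p_\theta(\omega)-a_\theta)$. It has slope at most $2/\gamma$, and it satisfies $q_\theta\cdot g_\theta=G(a_\theta)$ and

$$q_t\cdot g_\theta=G(q_t\cdot p_\theta)+\big((q_t-q_\theta)\cdot p_\theta\big)^2\le G(q_t\cdot p_\theta)+\tau(t,\theta)^2 .$$

For the second, let $I_t=\sum_\omega q_t(\omega)\ln(mq_t(\omega))\in[0,\ln m]$. By Pinsker's inequality, the logarithmic score $\tilde g_\theta(\omega)=\ln(mq_\theta(\omega))$ satisfies

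$$q_\theta\cdot\tilde g_\theta=I_\theta,\qquad q_t\cdot\tilde g_\theta\le I_t-2\tau(t,\theta)^2 .$$

By Lemma 1 with $B=2+\ln m$, we may replace $\tilde g_\theta$ by a vector that satisfies these same relations and has slope at most $2\ell^2/\gamma$.

Subtract $\eta(g_\theta+\tilde g_\theta)$ from $x_\theta$. This costs at most $\eta(1+\ln m)=\epsilon$ in revenue, and it raises $\|x_\theta\|_\circ$ by at most $4\epsilon/\gamma\le1/\gamma$. The rents are nonnegative, and by (6) the slacks are at least $\eta[A^2+\tau(t,\theta)^2]$, where $A=q_t\cdot(p_t-p_\theta)$.

Next, mix each type's contract, with weight $1-\epsilon$, with the signal-independent contract $(v_\theta,v_\theta^2/2)$, with weight $\epsilon$. The latter contracts have nonnegative rents and payments, and their slacks are $(v_t-v_\theta)^2/2$. So mixing costs at most $\epsilon$ in revenue, and it does not raise the slope of $p_\theta$ or $x_\theta$. The new allocation difference $A'=(1-\epsilon)A+\epsilon(v_t-v_\theta)$ satisfies $A'^2\le(1-\epsilon)A^2+\epsilon(v_t-v_\theta)^2$. The new slack is therefore at least

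$$\eta A'^2+(1-\epsilon)\eta\,\tau(t,\theta)^2+\epsilon(1/2-\eta)(v_t-v_\theta)^2,$$

which gives (4). At this point $\|y_\theta\|_\circ\le2/(\epsilon\gamma)+2/\gamma\le3/(\epsilon\gamma)$. Applying Lemma 3, with $\underline s$ equal to the right side of (4), gives (5). □

### 4.2. Protecting Each Type

In the mechanism of Lemma 5, the advantage to type $t$ of his own contract over that of $\theta$ is, signal by signal,

$$D_{t\theta}=(v_tp_t-x_t)-(v_tp_\theta-x_\theta)=y_t-y_\theta-(v_t-v_\theta)p_\theta . \tag{7}$$

Its mean is $q_t\cdot D_{t\theta}=s(t,\theta)$, and a belief error can lower this mean by $\rho\|D_{t\theta}\|_\circ$. We would like to compensate type $t$ with a subsidy. But if $t$ has a decomposition, the types in it value any such subsidy, on average, exactly as he does, and they may then imitate him. The next lemma shows that whenever the subsidy is needed, these types have enough slack to absorb it.

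**Lemma 6.** *In the mechanism of Lemma 5, let $\alpha$ be a decomposition of $t$, and let $\bar s=\sum_r\alpha_rs(r,t)$. For every $\theta$,*

$$\|D_{t\theta}\|_\circ\le\frac{16\ell}{\epsilon\gamma}\big(s(t,\theta)+\bar s\big),\qquad|v_t-v_\theta|\,\|p_\theta\|_\circ\le\frac{2\ell}{\epsilon\gamma}\big(s(t,\theta)+\bar s\big).$$

*Proof.* Write $s=s(t,\theta)$ and $s_r=s(r,t)$. For every $r$,

$$q_r\cdot D_{t\theta}+(v_r-v_t)\,q_r\cdot(p_t-p_\theta)=s(r,\theta)-s_r\ge-s_r .$$

By (4), we have $|v_r-v_t|\le2\sqrt{s_r/\epsilon}$ and

$$|q_r\cdot(p_t-p_\theta)|\le|q_t\cdot(p_t-p_\theta)|+2\tau(r,t)\le\ell\sqrt{2/\epsilon}\,\big(\sqrt s+2\sqrt{s_r}\big).$$

Since $\ell/\epsilon\ge4$, it follows that

$$(q_t-q_r)\cdot D_{t\theta}\le s+s_r+\frac{2\sqrt2\,\ell}{\epsilon}\big(\sqrt{ss_r}+2s_r\big)\le\frac{8\ell}{\epsilon}(s+s_r).$$

Lemma 2 now gives the first bound. For the second, Lemma 2 and (4) give

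$$\gamma|v_t-v_\theta|\,\|p_\theta\|_\circ\le\sum_r\alpha_r|v_t-v_\theta|\,\tau(r,t)\le\frac{2\sqrt2\,\ell}{\epsilon}\sum_r\alpha_r\sqrt{ss_r}\le\frac{2\ell}\epsilon(s+\bar s).\qquad\square$$

*Proof of Theorem 1.* Start from the mechanism of Lemma 5 with $\epsilon=250\ell\rho/\gamma\le1/4$. The symbols $u,y,s,D$ refer to this mechanism. Define a fee $\phi_t$ and a required subsidy $\xi_t$ by

$$\phi_t=\rho\|y_t\|_\circ,\qquad\xi_t=\max_{\theta\in\Theta}\Big\{\rho\|D_{t\theta}\|_\circ+\phi_t-\phi_\theta-\tfrac12s(t,\theta)\Big\}.$$

Taking $\theta=t$ shows that $\xi_t\ge0$.

We bound $\xi_t$ in two ways. First, (5) and (7) give $\rho\|D_{t\theta}\|_\circ\le\phi_t+\phi_\theta+\rho/\gamma$, so

$$\xi_t\le2\phi_t+\rho/\gamma\le(2u_t+5)\rho/\gamma . \tag{8}$$

Second, (7) gives $\phi_t-\phi_\theta\le\rho\|D_{t\theta}\|_\circ+\rho|v_t-v_\theta|\|p_\theta\|_\circ$. For any decomposition of $t$, Lemma 6 then yields

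$$\xi_t\le\max_\theta\Big\{\frac{34}{250}\big(s(t,\theta)+\bar s\big)-\frac12s(t,\theta)\Big\}\le\frac{\bar s}6 . \tag{9}$$

By (9), Lemma 1 applies at $t$ with $b_r=s(r,t)/2-3\xi_t$ and $B=3\xi_t$. It gives a vector $z_t$ with $q_t\cdot z_t=2\xi_t$, with $q_r\cdot z_t\le s(r,t)/2-\xi_t$ for $r\ne t$, and with $\rho\|z_t\|_\circ\le3\rho\xi_t/\gamma\le\xi_t$. Hence

$$\xi_t\le q\cdot z_t\le3\xi_t\quad(q\in B_t),\qquad q\cdot z_t\le\tfrac12s(r,t)\quad(q\in B_r,\ r\ne t). \tag{10}$$

Keep the allocations, and change the payments to $x'_t(\omega)=x_t(\omega)-z_t(\omega)+\phi_t-4\rho/\gamma$.

Let $q\in B_t$ and $\theta\ne t$. By (10), the advantage of reporting $t$ over reporting $\theta$ is

$$q\cdot(D_{t\theta}+z_t-z_\theta)-\phi_t+\phi_\theta\ \ge\ \tfrac12s(t,\theta)-\rho\|D_{t\theta}\|_\circ+\xi_t-\phi_t+\phi_\theta\ \ge\ 0 .$$

The utility of reporting $t$ is at least $u_t-2\phi_t+4\rho/\gamma\ge u_t(1-2\rho/\gamma)\ge0$. This proves (i).

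By (8) and (10),

$$R_t\le u_t+3\xi_t+4\rho/\gamma\le u_t+(6u_t+19)\rho/\gamma .$$

By (5), $W_t\ge v_t\,q_t\cdot p_t-\rho/\gamma$. The starting mechanism has revenue at least $-3\epsilon$, so $\sum_tf_tu_t\le2$. Therefore

$$\sum_tf_t(W_t-R_t)\ge\mathrm{OPT}-3\epsilon-32\rho/\gamma,$$

which proves (ii). Finally, (5) and (8) give

$$\rho\|vp_\theta-x'_\theta\|_\circ\le\phi_\theta+\frac\rho\gamma+\xi_\theta\le3\phi_\theta+\frac{2\rho}\gamma\le\frac{9\rho}{\epsilon\gamma}+\frac{2\rho}\gamma\le1,$$

which proves (iii). □

## 5. Computing Robust Mechanisms from Samples

### 5.1. The Robust Program

The seller observes $N$ independent samples from $\pi$. Let $N_t$ be the number of samples of type $t$, and let $\hat f_t=N_t/N$. Let $\hat q_t$ be the empirical belief of type $t$, taken to be uniform if $N_t=0$.

Fix a rational radius $0<\delta\le\gamma/(3000\ell)$. To obtain a linear program, we approximate the ball of radius $\delta$ by a polytope. Let

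$$\psi(a)=\max_{j\in\{-m,\dots,m\}}\Big\{2a\frac{j\delta}m-\Big(\frac{j\delta}m\Big)^2\Big\},\qquad K=\Big\{e\in E:\sum_\omega\psi(e(\omega))\le\delta^2\Big\}.$$

We have $0\le\psi(a)\le a^2$. Moreover $\psi(a)>\delta^2$ if $|a|>\delta$, and $\psi(a)\ge a^2-\delta^2/(4m^2)$ otherwise. So $K$ contains the ball of radius $\delta$ in $E$ and lies inside the ball of radius $2\delta$. Put $Q_t=(\hat q_t+K)\cap P(\Omega)$.

**Definition 4 (Robust Program).** For $F\subseteq\Theta$, the program $\mathrm{LP}(F)$ chooses contracts $(p_\theta,x_\theta)_{\theta\in F}$ and numbers $(w_t,u_t)_{t\in\Theta}$, with $w_t=0$ for $t\notin F$, to maximize $\sum_t\hat f_t(w_t-u_t)$ subject to

$$\begin{aligned}
&q\cdot(v_tp_t-x_t)\ge\max\{0,\ q\cdot(v_tp_\theta-x_\theta)\}&&\forall\,t,\theta\in F,\ q\in Q_t,\\
&0\le w_t\le v_t\,q\cdot p_t&&\forall\,t\in F,\ q\in Q_t,\\
&q\cdot(v_tp_\theta-x_\theta)\le u_t&&\forall\,t\in\Theta,\ \theta\in F,\ q\in Q_t,\\
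&e\cdot(v_tp_\theta-x_\theta)\le1&&\forall\,t\in\Theta,\ \theta\in F,\ e\in K,\\
&0\le u_t\le1/\delta&&\forall\,t\in\Theta .
\end{aligned}$$

The associated menu consists of these contracts and the null contract.

A type outside $F$ has no contract of his own, but the objective still pays for the rent he can obtain. Accounting for these rents saves a factor of $1/\gamma$ over charging each rare type the largest possible loss.

Optimizing a linear function over $K$ or $Q_t$ is a linear program of polynomial size, so violated constraints can be found in polynomial time. For rational data, the ellipsoid method therefore solves $\mathrm{LP}(F)$ exactly in polynomial time (Grötschel et al. 1988).

### 5.2. Sample Complexity

Let $\Delta_t=\|\hat q_t-q_t\|$, and call type $t$ *accurate* if $\Delta_t\le\delta$. We measure the errors in the marginal distribution and in the beliefs by

$$\mathcal E_1=\frac2\delta\sum_t\big(|\hat f_t-f_t|-\delta f_t\big)_+,\qquad\mathcal E_2=\sum_{t:\,\Delta_t>\delta}f_t\frac{\Delta_t}\delta .$$

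**Lemma 7.** *Fix the samples and a nonempty family $\mathcal F$ of subsets of $\Theta$. Let $\mathcal M$ be the menu of a solution of largest value among the programs $\mathrm{LP}(F)$, $F\in\mathcal F$. Then $\mathrm{Rev}(\mathcal M)\ge-3/\delta$. Moreover, if $F\in\mathcal F$ contains only accurate types, then*

$$\mathrm{Rev}(\mathcal M)\ge\mathrm{OPT}-2404\,\frac{\ell\delta}\gamma-\sum_{t\notin F}f_t-4\mathcal E_1-3\mathcal E_2 .$$

*Proof.* For a feasible solution of any of the programs, write $V=\sum_tf_t(w_t-u_t)$. Let $\hat V$ be this quantity for the selected solution.

*Revenue of the selected solution.* An accurate type has $q_t\in Q_t$. If he has his own contract, it is optimal for him, and he pays at least $w_t-u_t$. If he does not, his rent is at most $u_t$, so he pays at least $-u_t=w_t-u_t$.

The fourth constraint bounds the slope of each $v_tp_\theta-x_\theta$ by $1/\delta$. Hence every type has rent at most $u_t+\Delta_t/\delta\le3/\delta$, which gives the first claim. It also shows that an inaccurate type pays at least $-u_t-\Delta_t/\delta\ge w_t-u_t-2\Delta_t/\delta$. Thus

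$$\mathrm{Rev}(\mathcal M)\ge\hat V-2\mathcal E_2 . \tag{11}$$

*Error in the objective.* In any feasible solution, the shortfall $L_t=1-w_t+u_t$ lies in $[0,2/\delta]$. Therefore

$$\Big|\sum_t(\hat f_t-f_t)L_t\Big|\le\delta\sum_tf_tL_t+\mathcal E_1 .$$

The selected solution minimizes $\sum_t\hat f_tL_t$. So for every feasible solution,

$$(1-\delta)(1-\hat V)\le(1+\delta)(1-V)+2\mathcal E_1 .$$

When $V\ge0$, this gives

$$\hat V\ge V-4\delta-4\mathcal E_1 . \tag{12}$$

The all-zero solution is feasible and has $V=0$, so (12) also holds when $V<0$.

*A good feasible solution.* Take the mechanism of Theorem 1 with $\rho=3\delta$, and keep the contracts of the types in $F$. Set $w_t=W_t$ for $t\in F$, and let each $u_t$ be the smallest nonnegative number allowed by the third constraint. Accurate types have $Q_t\subseteq B_t$, so the first two constraints hold. The fourth follows from (iii).

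For the last constraint, (ii) gives $\sum_tf_tR_t\le2$, so some type gets utility at most $2$ from every contract. By (iii), no valuation and belief can then get more than $3+\sqrt2/\rho\le1/\delta$.

For an accurate type, $u_t\le R_t$. For an inaccurate type, $Q_t$ lies within distance $\Delta_t+2\delta\le3\Delta_t$ of $q_t$, so (iii) gives $u_t\le R_t+\Delta_t/\delta$. By (ii), this solution has

$$V\ge\mathrm{OPT}-2400\,\ell\delta/\gamma-\sum_{t\notin F}f_t-\mathcal E_2 .$$

Combining this with (11) and (12) proves the lemma. □

We can now prove the main result. The procedures are given $\gamma$ and $k$, and they do not need to know $f_{\min}=\min_tf_t$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $\gamma$-separated distribution and every $0<k\le H$.*

*(a) A polynomial time procedure outputs a menu with $\mathbb E[\mathrm{Rev}]\ge\mathrm{OPT}-k$ whenever*

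$$N\ge C\,\frac{\ell^2H^2}{\gamma^2k^2}\,\min\Big\{\frac{nH}k,\ \frac1{f_{\min}}\Big\}\,\ln\frac{2n\ell H}{\gamma k}.$$

*(b) If running time is unrestricted, the same guarantee is achieved whenever $N\ge C\,\ell^2nH^3/(\gamma^2k^3)$.*

*(c) Let $0<\beta<1/2$ and $N\ge C\,\ell^2H^2\ln(n/\beta)/(f_{\min}\gamma^2k^2)$. With probability at least $1-2\beta$, a polynomial time procedure outputs a mechanism that is Bayesian for the true distribution and has revenue at least $\mathrm{OPT}-k$.*

*Proof.* Rescale so that $H=1$. Choose a rational $\delta$ between $\gamma k/(2\cdot10^4\ell)$ and $\gamma k/(10^4\ell)$. Then $2404\,\ell\delta/\gamma\le k/4$.

The inequality $(a-b)_+\le a^2/(4b)$ for $b>0$, together with $\mathbb E(\hat f_t-f_t)^2\le f_t/N$, bounds $\mathbb E\,\mathcal E_1$. For $\mathcal E_2$, we use

$$\mathcal E_2\le\sum_t\frac{f_t\Delta_t^2}{\delta^2},\qquad\mathbb E[\Delta_t^2\mid N_t]\le\frac2{N_t+1},\qquad\mathbb E\frac1{N_t+1}\le\frac1{Nf_t}.$$

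The results are

$$\mathbb E\,\mathcal E_1\le\frac n{2N\delta^2},\qquad\mathbb E\,\mathcal E_2\le\frac{2n}{N\delta^2}. \tag{13}$$

*Part (b).* Let $\mathcal F$ consist of all subsets of $\Theta$. Apply Lemma 7 with $F$ equal to the set of accurate types, so that $\sum_{t\notin F}f_t\le\mathcal E_2$. By (13), the expected loss relative to OPT is at most $k/4+10n/(N\delta^2)$. This is at most $k$ when $N\ge14n/(k\delta^2)$.

*The polynomial time procedure.* Given $\beta$, solve the single program $\mathrm{LP}(F)$ with

$$F=\{t:N_t\ge M\},\qquad M=\big\lceil2(1+\ln(n/\beta))/\delta^2\big\rceil .$$

Condition on $N_t=j\ge M$. Then $\mathbb E\Delta_t\le1/\sqrt j$, and changing one observation changes $\Delta_t$ by at most $\sqrt2/j$. The bounded differences inequality (McDiarmid 1989) gives

$$\Pr\big[\Delta_t>(1+\sqrt\Lambda)/\sqrt j\,\big]\le e^{-\Lambda}\qquad\text{for all }\Lambda>0.$$

Taking $\Lambda=\ln(n/\beta)$ shows that $F$ contains only accurate types, except with probability at most $\beta$.

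*Part (c).* Suppose $Nf_{\min}\ge3M$. The Chernoff bound gives

$$\Pr\big[|\hat f_t-f_t|>\delta f_t\big]\le2e^{-\delta^2Nf_t/3}\le\beta/n .$$

So with probability at least $1-2\beta$, we have $F=\Theta$, all types are accurate, and $\mathcal E_1=\mathcal E_2=0$. The first constraint then makes the mechanism Bayesian for $\pi$. The proof of Lemma 7 counts each type's payment under his own contract, so the revenue is at least $\mathrm{OPT}-k/4$.

*Part (a).* Take $\beta=k\delta/16$. The loss never exceeds $4/\delta$, so an event of probability $\beta$ contributes at most $k/4$ to the expected loss. If $Nf_{\min}\ge3M$, the proof of (c) bounds the expected loss by $3k/4$. If instead $N\ge10nM/k$, we use

$$\mathbb E\sum_{t\notin F}f_t\le\sum_tf_t\,\mathbb E\frac M{N_t+1}\le\frac{nM}N .$$

By Lemma 7 and (13), the expected loss is then at most

$$\frac k2+\frac{nM}N+\frac{8n}{N\delta^2}\le\frac k2+\frac{5nM}N\le k .$$

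For large enough $C$, the hypothesis of (a) implies one of these two conditions on $N$. □

## 6. A Matching Lower Bound

The lower bound applies to every procedure, randomized or not, that observes the samples and then announces a menu. The menu may be infinite, as long as each type has a best contract. In particular, the bound covers mechanisms that ask the bidder to report his belief.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m=3$, let $n$ be a positive multiple of $4$, and let $0<\gamma\le c/n^2$, $0<k\le cH$, and $0\le\mu\le1/(2n)$. There are valuations in $(0,H]$ such that any procedure with $\mathbb E[\mathrm{Rev}]\ge\mathrm{OPT}-k$ on all $\gamma$-separated distributions with $f_{\min}\ge\mu$ needs*

$$N\ge c\,\frac{H^2}{\gamma^2k^2}\,\min\Big\{\frac{nH}k,\ \frac1\mu\Big\},$$

*where $1/0=\infty$.*

The construction uses clusters of four types. In each cluster, a rare type lies inside the triangle formed by three common types. His exact position determines the rent that the common types should receive, but only his own samples reveal that position.

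Set $H=1$, $J=n/4$, $\kappa=600k$, and $\lambda=\max\{\kappa,J\mu\}\le1/8$. We first fix a large absolute constant $A_0$ and then take $c$ small enough. Choose $h\in\{A_0\gamma,8A_0\gamma\}$ so that either $h\le\lambda/8$ or $h\ge\lambda$. By the choice of $c$, the quantity $hJ^2$ is as small as we wish. All $O(\cdot)$ terms below have absolute constants.

Parameterize beliefs by

$$q(a,b)=\big(\tfrac13+a+b,\ \tfrac13-a+b,\ \tfrac13-2b\big).$$

For $j=1,\dots,J$, let $a_j=j/(100J)$. Cluster $j$ has local coordinates $(X,Y)$ given by

$$(a,b)=\big(a_j+hX,\ a_j^2+2a_jhX+hY\big).$$

Its three *outer* types $r=1,2,3$ are at $(X_r,Y_r)=(1,-3),(-5,1),(4,2)$. Each has probability $(1-\lambda)/(3J)$ and valuation $v_r=3/4+Y_r/8$. Its *inner* type has probability $\lambda/J$ and is at $(0,\sigma_j\kappa)$, where $\sigma_j\in\{0,1\}$ is unknown to the seller. All beliefs have entries in $[1/4,1/2]$, and $f_{\min}\ge\mu$.

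**Lemma 8.** *For every $(\sigma_1,\dots,\sigma_J)$, this distribution is $\gamma$-separated.*

We prove this lemma in the Appendix.

*Proof of Theorem 3.* Fix a cluster and drop the index $j$. For a vector $w$ and $S\subseteq\Omega$, write $w(S)=\sum_{\omega\in S}w(\omega)$. The inner type's belief is $q^\sigma=\sum_r\alpha_r^\sigma q_r$, where

$$\alpha^\sigma_r=\frac13+\frac{\sigma\kappa Y_r}{14}\in\Big[\frac14,\frac{1.1}3\Big].$$

*The inner valuation.* Define

$$\bar v_\sigma(\omega)=\frac{\sum_r\alpha_r^\sigma v_rq_r(\omega)}{q^\sigma(\omega)}=\frac34+\frac{\sigma\kappa}8+\frac{\mathrm{Cov}_{r\sim\alpha^\sigma}(Y_r,q_r(\omega))}{8q^\sigma(\omega)} .$$

We have $\sum X_r=\sum Y_r=\sum X_rY_r=0$ and $\sum Y_r^2=14$. So the covariance at $\sigma=0$ is $14h\chi_\omega/3$, where $\chi=(1,1,-2)$. Passing to $\sigma=1$ changes both the covariance and $q^\sigma(\omega)$ by $O(\kappa h)$. Hence

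$$\bar v_0(\omega)=\frac34+\frac{7h\chi_\omega}{12q^0(\omega)},\qquad\frac\kappa9\le\bar v_1(\omega)-\bar v_0(\omega)\le\frac\kappa7 . \tag{14}$$

We choose the inner type's valuation $v_*$, and a set $T$ of signals on which to serve him, as follows.

- If $h\le\lambda/8$, let $v_*=3/4$ and $T=\Omega$. Then $\bar v_\sigma(\omega)-v_*\le7h/3+\kappa/7\le\lambda/2$ for all $\omega$.
- If $h\ge\lambda$, let $v_*=\bar v_0(3)\in[1/2,3/4]$ and $T=\{3\}$. Then $\bar v_\sigma(3)-v_*\le\lambda/7$, and $\bar v_\sigma(\omega)-v_*\ge7h/2\ge7\lambda/2$ for $\omega=1,2$.

Neither choice depends on $\sigma$. Put

$$d^\sigma(\omega)=q^\sigma(\omega)(\bar v_\sigma(\omega)-v_*)=\sum_r\alpha_r^\sigma(v_r-v_*)q_r(\omega).$$

In both cases $d^\sigma(T)=\sigma\kappa'$ for some $\kappa'\in[\kappa/36,\kappa]$, and $d^\sigma\ge0$ outside $T$. For every $\nu\in[1/4,5/4]$, the bounds above show that $\lambda v_*q^\sigma-\nu d^\sigma$ is nonnegative on $T$ and nonpositive outside $T$. Therefore

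$$\lambda v_*\,q^\sigma\cdot p\le\lambda v_*q^\sigma(T)+\nu\,(d^\sigma\cdot p-\sigma\kappa')\qquad\forall\,p\in[0,1]^\Omega. \tag{15}$$

*Revenue of an informed seller.* For $S\in\{\Omega,T\}$, define $x^S$ by $q_r\cdot x^S=v_rq_r(S)$ for $r=1,2,3$. Offer the contract that allocates the item exactly on $S$ and charges $x^S(\omega)-\sigma\kappa'$. Each outer type gets utility $\sigma\kappa'$ from either contract. The inner type gets $\sigma\kappa'-d^\sigma(S)$, which is zero for $S=T$ and nonpositive for $S=\Omega$.

These contracts do not attract other clusters. The function $q\cdot x^S$ is affine in $(X,Y)$, and it agrees with $q^0(S)(3/4+Y/8)$ up to $O(h)$ at the three outer types. So everywhere

$$q\cdot x^S=q^0(S)\big(3/4+Y/8\big)+O\big(h(1+|X|+|Y|)\big).$$

A type in cluster $i\ne j$ has $h|X|=O(1)$ and $hY=(a_i-a_j)^2+O(h)$. His price is thus at least a constant multiple of $1/(hJ^2)$, minus $O(1)$, and his utility is negative.

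Assign the contract for $\Omega$ to the outer types and the contract for $T$ to the inner type, in every cluster. This mechanism is Bayesian, and its revenue conditional on our cluster is

$$R^*(\sigma)=(1-\lambda)(3/4-\sigma\kappa')+\lambda v_*q^\sigma(T).$$

So OPT is at least the average of these quantities over the clusters.

*Revenue of an arbitrary menu.* Let $\mathcal M$ give the outer types rents $u_r\ge0$, with mean $\bar u$. These rents do not depend on $\sigma$. Outer type $r$ pays at most $v_r-u_r$. If the inner type takes $(p,x)$, then he pays $q^\sigma\cdot x\le v_*q^\sigma\cdot p$, and

$$1.1\,\bar u\ge\sum_r\alpha_r^\sigma u_r\ge\sum_r\alpha^\sigma_r\,q_r\cdot(v_rp-x)\ge d^\sigma\cdot p .$$

Let $\mathrm{Reg}(\mathcal M,\sigma)$ be $R^*(\sigma)$ minus the revenue of $\mathcal M$ conditional on the cluster. By (15),

$$\mathrm{Reg}(\mathcal M,\sigma)\ge(7/8-1.1\nu)\,\bar u+(\nu-1)\sigma\kappa' .$$

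Taking $\nu=1/4$ gives $\mathrm{Reg}(\mathcal M,0)\ge0.6\bar u\ge0$ and $\mathrm{Reg}(\mathcal M,1)\ge-\kappa'$. Taking $\nu=5/4$ gives $\mathrm{Reg}(\mathcal M,1)\ge\kappa'/4-0.5\bar u$. In particular, every menu satisfies

$$\mathrm{Reg}(\mathcal M,0)+\mathrm{Reg}(\mathcal M,1)\ge\kappa'/4 . \tag{16}$$

*Information in the samples.* We finish with Assouad's method (see Tsybakov 2009). Consider two distributions that differ only in $\sigma_j$. Since $q^1-q^0=h\kappa\chi$, the Kullback–Leibler divergence between their $N$-sample laws is at most

$$\frac{N\lambda}J\sum_\omega\frac{(h\kappa\chi_\omega)^2}{1/4}=\frac{24N\lambda h^2\kappa^2}J .$$

Suppose $N\le J/(1200\lambda h^2\kappa^2)$. By Pinsker's inequality, the menus $\mathcal M^0,\mathcal M^1$ output under the two distributions can be coupled to agree with probability at least $0.9$. By (16) and the two bounds obtained from $\nu=1/4$,

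$$\mathbb E\,\mathrm{Reg}(\mathcal M^0,0)+\mathbb E\,\mathrm{Reg}(\mathcal M^1,1)\ge0.9\,\kappa'/4-0.1\,\kappa'=\kappa'/8\ge\kappa/288 .$$

Now average over the clusters and over uniformly random $(\sigma_1,\dots,\sigma_J)$. The expected loss relative to OPT is at least $\kappa/576>k$, so the procedure fails on some distribution in the family. A successful procedure therefore needs $N>J/(1200\lambda h^2\kappa^2)$. Substituting $h\le8A_0\gamma$, $\kappa=600k$, and $J/\lambda=\min\{n/(2400k),1/\mu\}$ proves the theorem. □

Theorem 2(b) and Theorem 3 with $\mu=0$ give the following.

**Corollary 1.** *Let $m=3$, let $n$ be a multiple of $4$, and let $\gamma\le c/n^2$ and $k\le cH$. In the worst case over valuations, the number of samples necessary and sufficient to earn $\mathrm{OPT}-k$ in expectation on every $\gamma$-separated distribution is, up to absolute constant factors, $nH^3/(\gamma^2k^3)$.*

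## 7. Conclusion

Separation of beliefs is enough, without full surplus extraction, to learn a nearly optimal mechanism in polynomial time. Under separation, robustness to belief errors has a linear revenue cost. The resulting sample bound has the optimal dependence on the number of types, the separation, the accuracy, and the probability of the rarest type, up to logarithms and in the range covered by Theorem 3.

Several questions remain. We do not know whether the factor $\log m$ is necessary, or whether the additional logarithm in Theorem 2(a) can be avoided in polynomial time. The lower bound requires $\gamma=O(1/n^2)$, and fewer samples may suffice when beliefs are farther apart. It also uses distributions that violate FSE, so it does not apply to the smaller class on which FSE holds. Finally, Lemma 5 reassigns contracts freely among the types of one bidder. With several bidders this step would have to respect a joint feasibility constraint, and we do not know whether the cost of robustness remains linear.

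## Appendix. Additional Proofs

### Additional Proofs for Section 3

*Proof of Lemma 1.* By Farkas' lemma, the system is unsolvable exactly when there are weights $\lambda_r\ge0$ with $\sum_r\lambda_r(q_r-q_t)=0$ and $\sum_r\lambda_rb_r<0$. Normalizing the weights gives the first claim.

Suppose the system is solvable, and let $z$ be its solution of least Euclidean norm. We may assume $z\ne0$. The optimality conditions give $z=\sum_{r\in S}\lambda_r(q_t-q_r)$, with $\lambda_r>0$, for some set $S$ of binding constraints. By Carathéodory's theorem for cones, we may take the vectors $q_t-q_r$, $r\in S$, to be linearly independent. They lie in $E$, so $|S|\le m-1$.

Let $\Lambda=\sum_{r\in S}\lambda_r$. Separation gives $\|z\|\ge\Lambda\gamma$. Because the constraints in $S$ bind, $\|z\|^2=-\sum_{r\in S}\lambda_rb_r\le\Lambda B$. Thus $\|z\|_\circ\le\|z\|\le B/\gamma$. Adding a constant to $z$ sets $q_t\cdot z$ to any value without affecting the system or the slope. □

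*Proof of Lemma 2.* The equality holds because $\sum_r\alpha_r(q_t-q_r)=0$. The inequality is linear in $\alpha$, so it suffices to prove it at the vertices of the polytope of decompositions.

At a vertex, the beliefs in the support of $\alpha$ are linearly independent. By separation there are at least $m$ of them, and hence exactly $m$. They span a full-dimensional simplex in $q_t+E$ that contains $q_t$. Each facet is the convex hull of $m-1$ beliefs, so the simplex contains $q_t+e$ for all $e\in E$ with $\|e\|\le\gamma$.

Choose such an $e$ with $e\cdot w=\gamma\|w\|_\circ$. The barycentric coordinates of $q_t\pm e$ are $\alpha\pm\zeta$, where $\sum_r\zeta_r=0$ and $\sum_r\zeta_rq_r=e$. Both coordinate vectors are nonnegative, so $|\zeta_r|\le\alpha_r$. Therefore

$$\gamma\|w\|_\circ=\sum_r\zeta_r(q_r-q_t)\cdot w\le\sum_r\alpha_r|(q_r-q_t)\cdot w| .\qquad\square$$

### Additional Proof for Section 6

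*Proof of Lemma 8.* The map $(a,b)\mapsto q(a,b)$ is affine and does not decrease distances. We show that, in the $(a,b)$ plane, each type is at distance at least $c_0h$ from the segment joining any two others, for an absolute constant $c_0>0$. Taking $A_0=1/c_0$ then proves the lemma. This distance is at least the smallest altitude of the triangle formed by the three types, which is the altitude onto its longest side.

*All three types lie in one cluster.* The inner type has barycentric coordinates at least $1/4$, so in local coordinates the triangle has area bounded below by an absolute constant. The change of coordinates multiplies areas by $h^2$, and the resulting sides have length $O(h)$. Every altitude is therefore at least a constant multiple of $h$.

*Exactly two types lie in one cluster.* These two differ by at most $9$ in $X$ and by at least $7/8$ in $Y$. So they differ by at most $9h$ in $a$ and by at least $(7/8-9/50)h$ in $b$. The longest side joins one of them to the third type. If the clusters are $i$ and $j$, this side has gradient $a_i+a_j+O(hJ)$, which is at most $1/25$ in absolute value. The altitude onto it is at least

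$$\frac{(7/8-9/50-9/25)\,h}{\sqrt{1+1/625}}\ge0.3h .$$

*The three types lie in distinct clusters $i,j,l$.* The corresponding points $(a_i,a_i^2)$, $(a_j,a_j^2)$, $(a_l,a_l^2)$ span a triangle of area $\frac12|a_i-a_j||a_j-a_l||a_i-a_l|$. Its longest side is at most twice the largest of these three differences. So its smallest altitude is at least $\frac12(100J)^{-2}$. Each type lies within $O(h)$ of his cluster's point. The distance from one type to the segment joining the other two is therefore at least $\frac12(100J)^{-2}-O(h)\ge h$. □
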